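\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Memorization with (almost) no Over-Parameterization\\ from Hoeffding's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely~\cite{daniely2019} proved that SGD on a depth two network with $\tilde O(m/d)$ hidden neurons memorizes $m$ randomly labeled points of $\sphere^{d-1}$, and that it learns the neural tangent kernel space with a network of near optimal size. His proof of memorization rests on Hermite expansions and repeated truncation. Later approaches rest on spectral bounds for random matrices.

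We give a short proof that needs none of these tools. The data is separated by a one-line formula, which we verify using Taylor's theorem and the scalar Hoeffding inequality. A single inequality for SGD on the network itself then yields both theorems, for the original algorithm and all of the original activations. The number of steps needed to memorize a $1-\epsilon$ fraction of the points also drops from $\tilde O(m/\epsilon^2)$ to $\tilde O(m/\epsilon)$.
\end{abstract}

\tableofcontents

\section{Introduction}

How small can a neural network be if SGD is to train it successfully? For depth two networks
\[
h_{W,\bu}(\x)=\sum_{k=1}^{2q}u_k\,\sigma(\inner{\w_k,\x}),\qquad \x\in\sphere^{d-1},
\]
whose neurons are initialized in cancelling pairs, Daniely~\cite{daniely2019} gave near optimal answers in two settings. This paper proves both results from scratch.

\paragraph*{Memorization}
Draw $m=d^c$ uniform points of $\sphere^{d-1}\times\{\pm1\}$. The theorem of~\cite{daniely2019} says that SGD fits any desired fraction of them, or all of them, with $\tilde O(m)$ parameters. The heart of the matter is to show that the gradients of the network at initialization separate the sample with margin about $1/\sqrt m$. We know of three earlier ways to approach this.
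\begin{enumerate}
\item Daniely approximately interpolates the labels by a polynomial, and represents it by random features through a Hermite expansion. The resulting summands are unbounded. He controls them by truncating over the sample, exchanging the order of the randomness, and truncating again over the neurons.
\item One can bound the least eigenvalue of the empirical tangent kernel~\cite{oymak,montanari,karhadkar}. This combines a matrix concentration inequality, a bound on the spectral norm of the data matrix, and a bound on the least eigenvalue of the limiting kernel, obtained from a Hermite or spherical harmonic expansion.
\item Bubeck, Eldan, Lee and Mikulincer~\cite{bubeck} construct a ReLU network by boosting, fitting the residual with one pair of neurons at a time. This avoids matrix concentration but keeps the two spectral bounds.
\end{enumerate}
The last two approaches have the merit of allowing arbitrary labels, and can get by with a single logarithmic factor in the width. We show that for the theorem as stated, no expansion, truncation, iteration or spectral bound is needed. A related result~\cite{daniely2020} analyzes one gradient step from orthogonal initialization, for a class of activations that excludes the ReLU.

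\paragraph*{Kernel Spaces}
The other theorem of~\cite{daniely2019} says that, on well spread distributions, SGD learns the radius $M$ ball of the tangent kernel space to accuracy $\epsilon$ with $\tilde O(M^2/\epsilon^2)$ parameters. In that paper both theorems pass through two auxiliary linear algorithms and a lemma that compares them with network training, stated without proof in the 2019 version. We replace this reduction by one inequality, proved in full. The application to polynomials given in~\cite{daniely2019} is not revisited here.

\paragraph*{Technical Contribution}
To separate the sample, we move the neuron with initial weight $\omega$ in the direction
\[
\sum_{i=1}^m y_i\,g(\inner{\omega,\x_i})\,\x_i .
\]
The function $g$ is the error of a least squares polynomial fit to $\sigma'$ \emph{on a bounded interval}, and is zero outside that interval. It is orthogonal to low degree polynomials, so by Taylor's theorem distinct examples hardly interact in expectation. It is also bounded, so Hoeffding's inequality applies as it stands.

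The second ingredient is the order of summation: we average over the neurons first, for each pair of examples, and sum over the examples last. Up to logarithms, the interference at a given example then gets a factor $1/\sqrt d$ from the points, $1/\sqrt q$ from the neurons, and $\sqrt m$ from the labels. Each factor is one use of Hoeffding's inequality, and their product is small once $qd\gg m$.

Several ideas are borrowed. The closest work is~\cite{daniely2019}, which uses the direction above with a Hermite polynomial in place of $g$. The variance computation in section~\ref{sec:kernel} is also taken from there. Splitting a Hebbian sum into signal and interference is classical in the theory of associative memories~\cite{mceliece}. Functions that annihilate low degree polynomials and correlate with a target are the usual dual witnesses of polynomial approximation (e.g.~\cite{bun}). Our treatment of SGD combines the lazy scaling of~\cite{chizat} with the perceptron argument~\cite{novikoff}, which was applied directly to networks in~\cite{ji} (see also~\cite{cao}). What we add is the choice of $g$ and the analysis that it permits.

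\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, also for matrices and collections of weights, which we view as long vectors. Throughout, $\omega$ is a standard Gaussian in $\reals^d$. For $\phi:\reals^d\to\reals^d$ we put $\|\phi\|^2=\E\|\phi(\omega)\|^2$.

The only concentration result that we use is Hoeffding's inequality~\cite{hoeffding}: if $X_1,X_2,\ldots$ are finitely many independent centered random variables with $|X_i|\le a_i$, then for every $\lambda>0$
\begin{equation}\label{eq:hoeffding}
\Pr\left(\Big|\sum\nolimits_i X_i\Big|>\lambda\sqrt{\sum\nolimits_i a_i^2}\right)\le 2e^{-\lambda^2/2}.
\end{equation}

\subsection{Supervised learning}
Examples $(\x,y)$ come from a distribution $\cd$ on $\sphere^{d-1}\times\mathcal Y$. It is \emph{$R$-bounded} if $\E\inner{\bv,\x}^2\le R^2\|\bv\|^2/d$ for all $\bv\in\reals^d$. The loss $\ell(\hat y,y)\ge0$ is always convex and $L$-Lipschitz in $\hat y$, and $\ell'$ is the subgradient in $\hat y$ used for training. We write $\cl_\cd(h)=\E\,\ell(h(\x),y)$, and $\cl_\cd(\ch)$ for its infimum over a class $\ch$. The hinge loss is $\ell(\hat y,y)=[1-y\hat y]_+$.

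\subsection{Neural network learning}
Following~\cite{daniely2019}, call $\sigma$ \emph{decent} if it is continuous and, outside a finite set of \emph{kinks}, is twice differentiable with bounded $\sigma'$ and $\sigma''$. At each kink, back-propagation uses some fixed value for $\sigma'$. We fix a decent $\sigma$, and a constant $C\ge1$ that bounds $|\sigma(0)|$, $|\sigma'|$ and $|\sigma''|$. Algorithm~\ref{alg:sgd} is the algorithm of~\cite{daniely2019}. It trains both layers $\W=(W,\bu)$.

\begin{algorithm}[ht]
\caption{SGD from a paired initialization}\label{alg:sgd}
\begin{algorithmic}
\STATE \textbf{Parameters:} width $q$, scale $B>0$, learning rate $\eta>0$, batch size $b$, number of steps $T$
\STATE Draw independent standard Gaussians $\omega_1,\ldots,\omega_q\in\reals^d$, and put $\omega_{q+k}=\omega_k$
\STATE Let $W^1$ have rows $\omega_1,\ldots,\omega_{2q}$, and let $u^1_k=B$ and $u^1_{q+k}=-B$ for $k\le q$
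\FOR{$t=1,\ldots,T$}
\STATE Draw $b$ fresh independent examples $(\x^t_i,y^t_i)$ from $\cd$
\STATE Set $\W^{t+1}=\W^t-\frac{\eta}{b}\sum_{i=1}^b\ell'(h_{\W^t}(\x^t_i),y^t_i)\,\nabla_\W h_{\W^t}(\x^t_i)$
\ENDFOR
\STATE Output $h=h_{\W^t}$ for a uniformly random $t\in\{1,\ldots,T\}$
\end{algorithmic}
\end{algorithm}

\subsection{The Neural Tangent Kernel}
A map $\phi$ with $\|\phi\|<\infty$ assigns a direction to each neuron. Together with the initialization, it defines the random function
\[
f_\phi(\x)=\frac1q\sum_{k=1}^q\sigma'(\inner{\omega_k,\x})\inner{\phi(\omega_k),\x}.
\]
The tangent kernel~\cite{jacot} of the hidden layer is $\inner{\x,\x'}\,\E[\sigma'(\inner{\omega,\x})\sigma'(\inner{\omega,\x'})]$. It is the $L^2$ inner product of the features $\omega\mapsto\sigma'(\inner{\omega,\x})\x$. By the usual description of a kernel space through its features, the ball of radius $M$ in its space is
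\[
\ch^M=\left\{\x\mapsto\E f_\phi(\x)\;:\;\|\phi\|\le M\right\}.
\]

\section{Results}

\subsection{Learning the neural tangent kernel space}

\begin{theorem}\label{thm:kernel}
Given $d$ and $M,R,\epsilon>0$, let
\[
q=\left\lceil\frac{9C^2L^2M^2R^2}{d\epsilon^2}\right\rceil,\qquad T=\left\lceil\frac{36C^2L^2M^2}{\epsilon^2}\right\rceil .
\]
There are $B,\eta>0$ such that, for all $R$-bounded $\cd$ and all batch sizes, the output of algorithm~\ref{alg:sgd} satisfies $\E\cl_\cd(h)\le\cl_\cd(\ch^M)+\epsilon$.
\end{theorem}

\subsection{Memorization}
Let $S$ consist of $m$ independent uniform examples $(\x_i,y_i)\in\sphere^{d-1}\times\{\pm1\}$. Run algorithm~\ref{alg:sgd} with the hinge loss and with $\cd$ uniform on $S$. Example $i$ is \emph{memorized} if $y_ih(\x_i)>0$. Let $\mathrm{err}(h)$ be the fraction of examples that are not memorized.

\begin{theorem}\label{thm:mem}
Fix $c>1$ and a decent activation that is not affine. There is a constant $K$ such that the following holds for all large $d$ and all $d\le m\le d^c$. Let $q=\lceil Km\ln^3(m)/d\rceil$. For every $T$ there are $B,\eta>0$ such that, for all batch sizes and all $\epsilon>0$,
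\[
\Pr\left(\mathrm{err}(h)>\epsilon\right)=O\left(\frac{m}{\epsilon T}+\frac1m\right).
\]
In particular, with $T=\lceil m\ln(m)/\epsilon\rceil$, a $1-\epsilon$ fraction of $S$ is memorized with probability $1-o(1)$.
\end{theorem}

The probability is over $S$ and the algorithm, and the constants depend only on $\sigma$ and $c$. The width does not depend on $\epsilon$, so taking $\epsilon<1/m$ memorizes the whole sample with $O(m\ln^3m)$ parameters. In~\cite{daniely2019} the number of steps is $\tilde O(m/\epsilon^2)$, and the power of the logarithm in the width grows with $c$. As in that paper, a polynomially large $B$ suffices in both theorems.

\subsection{Open Questions}
Each of the three uses of Hoeffding's inequality costs one logarithm. We do not know whether an equally short argument memorizes the whole sample with $q=O(m/d)$. Our proof also needs a large $B$, so it does not address the question in~\cite{daniely2019} about the standard Xavier initialization.

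\section{Proofs}

\subsection{An inequality for SGD on the network}

The next lemma is the usual bound for linear SGD, up to an error that vanishes as $B$ grows. We regard $\sigma$ and $L$ as fixed.

\begin{lemma}\label{lem:sgd}
For all $d,q,T$ and $\tau,\xi>0$ there are $B,\eta>0$, with $B$ polynomial in $d,q,T,\tau,1/\xi$, such that for every $\cd$, $b$ and $\phi$, the output of algorithm~\ref{alg:sgd} satisfies
\[
\E\left[\ell'(h(\x),y)\,\big(h(\x)-f_\phi(\x)\big)\right]\le\frac{\|\phi\|^2}{\tau T}+\tau C^2\,\E\left[\ell'(h(\x),y)^2\right]+\xi .
\]
The expectations are over the algorithm and a fresh example $(\x,y)\sim\cd$.
\end{lemma}

\begin{proof}
Put $\beta=\|\bu^1\|=B\sqrt{2q}$ and $\eta=\tau/\beta^2$. Write $\W=\W^1+\theta/\beta$ and $F(\theta,\x)=h_\W(\x)$. In the variable $\theta$, the algorithm is SGD with rate $\tau$ started at $\theta^1=0$. We have $F(0,\x)=0$ and
\[
\nabla F(\theta,\x)=\frac1\beta\Big(\big(u_k\sigma'(\inner{\w_k,\x})\x\big)_{k\le2q},\;\sigma(W\x)\Big).
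\]
Define
\[
\Psi(\x)=\frac1\beta\Big(\big(u^1_k\sigma'(\inner{\omega_k,\x})\x\big)_{k\le2q},\;0\Big),\qquad
\theta^*=\frac1\beta\Big(\big(u^1_k\phi(\omega_k)\big)_{k\le2q},\;0\Big).
\]
Then $\|\Psi(\x)\|\le C$, $\inner{\theta^*,\Psi(\x)}=f_\phi(\x)$ and $\E\|\theta^*\|^2=\|\phi\|^2$.

\emph{The iterates stay in a ball.}
Let $Z=\sqrt{2q}+\|W^1\|$, so that $\E Z^2=O(qd)$. Let $r=4CL\tau T$ and take $\beta\ge\max(1,r)$. On the ball $\|\theta\|\le rZ$ we have $\|\W-\W^1\|\le rZ/\beta\le Z$. Hence $\|\bu\|/\beta\le2Z$ and $\|\sigma(W\x)\|\le2CZ$, and so $\|\nabla F\|\le4CZ$. A step taken from the ball thus has length at most $rZ/T$, and by induction all iterates lie in the ball.

\emph{On the ball, $\nabla F$ is close to $\Psi$.}
Let $\ce$ be the event that some $\inner{\omega_k,\x}$ is within $rZ/\beta$ of a kink. To pass from $\nabla F$ to $\Psi$, drop the last block, replace $\bu$ by $\bu^1$, and replace each $\w_k$ by $\omega_k$. These three changes give
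\[
\|\nabla F(\theta,\x)-\Psi(\x)\|\le\Delta:=\frac{2CZ}{\beta}+\frac{CZ}{\beta}+\left(\frac{CrZ}{\beta}+2C\cdot1_\ce\right).
\]
Each $\inner{\omega_k,\x}$ is a standard Gaussian. So if there are $N$ kinks, then
\[
\Pr(\ce)\le\Pr\left(Z>\sqrt\beta\right)+\frac{qNr}{\sqrt\beta}\le\frac{\E Z+qNr}{\sqrt\beta}.
\]
Therefore $\E\Delta^2\le\mathrm{poly}(d,q,r)/\sqrt\beta$, whatever $\cd$ is. Integrating $\nabla F$ along the segment from $0$ to $\theta$ gives $|F(\theta,\x)-\inner{\theta,\Psi(\x)}|\le\|\theta\|\Delta$. It follows that on the ball
\begin{equation}\label{eq:linear}
\left|\inner{\nabla F(\theta,\x),\theta-\theta^*}-\big(F(\theta,\x)-f_\phi(\x)\big)\right|\le(2rZ+\|\theta^*\|)\Delta .
\end{equation}

\emph{Telescoping.}
If $G_t$ is the mini-batch gradient in $\theta$ at step $t$, then
\[
2\tau\inner{G_t,\theta^t-\theta^*}=\|\theta^t-\theta^*\|^2-\|\theta^{t+1}-\theta^*\|^2+\tau^2\|G_t\|^2 .
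\]
Given the past, $G_t$ is an average of $b$ copies of $\ell'(F(\theta^t,\x),y)\nabla F(\theta^t,\x)$. It has the mean of one copy, and no larger second moment. Take expectations, average over $t$, and use \eqref{eq:linear} together with $\|\nabla F\|^2\le2C^2+2\Delta^2$. Writing $\ell'$ for $\ell'(h(\x),y)$, we get
\[
\E\left[\ell'\cdot\big(h(\x)-f_\phi(\x)\big)\right]\le\frac{\|\phi\|^2}{2\tau T}+\tau C^2\,\E\ell'^2+\tau L^2\,\E\Delta^2+L\,\E\left[(2rZ+\|\theta^*\|)\Delta\right].
\]
Since $L\|\theta^*\|\Delta\le\frac{\|\theta^*\|^2}{2\tau T}+\frac{\tau TL^2\Delta^2}{2}$, the last two terms add up to at most
\[
\frac{\|\phi\|^2}{2\tau T}+\left(2\tau TL^2\,\E\Delta^2+2Lr\sqrt{\E Z^2\,\E\Delta^2}\right).
\]
The expression in parentheses is below $\xi$ for a polynomially large $\beta$ that does not depend on $\cd$, $b$ or $\phi$.
\end{proof}

\subsection{Kernel spaces -- proof of theorem \ref{thm:kernel}}\label{sec:kernel}

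Let $f^*=\E f_\phi$ with $\|\phi\|\le M$. For fixed $\x$, the value $f_\phi(\x)$ is an average of $q$ i.i.d.\ terms with mean $f^*(\x)$. Bounding their variance by their second moment, and then using $R$-boundedness, we obtain
\[
\E\big(f_\phi(\x)-f^*(\x)\big)^2\le\frac{C^2}{q}\,\E_\omega\E_\x\inner{\phi(\omega),\x}^2\le\frac{C^2R^2M^2}{qd}.
\]
As $\ell$ is $L$-Lipschitz, $\E\cl_\cd(f_\phi)\le\cl_\cd(f^*)+\epsilon/3$. Now apply lemma~\ref{lem:sgd} with $\tau=M/(CL\sqrt T)$ and $\xi=\epsilon/3$. By convexity of $\ell$,
\[
\E\cl_\cd(h)\le\E\cl_\cd(f_\phi)+\frac{2CLM}{\sqrt T}+\frac\epsilon3\le\cl_\cd(f^*)+\epsilon .
\]
The parameters do not depend on $f^*$, so we may take the infimum over $f^*\in\ch^M$. \qed

\subsection{Memorization -- proof of theorem \ref{thm:mem}}

Let $n=\lceil c\rceil$. In this section, implied constants depend only on $\sigma$ and $c$. We first construct $g$.

\begin{lemma}\label{lem:g}
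There is a bounded $g:\reals\to\reals$ with the following property. Let $\kappa(\rho)=\E[g(X)\sigma'(Y)]$, where $X,Y$ are $\rho$-correlated standard Gaussians. Then $\kappa(1)=1$, and $\kappa(\rho)=O(|\rho|^n)$ for $|\rho|\le1/2$.
\end{lemma}

\begin{proof}
The function $\sigma'$ is bounded and is not a.e.\ constant, so it is not a.e.\ equal to a polynomial. Polynomials that agree on an interval coincide, so the same is already true on some interval $I=[-a,a]$. Let $p$ minimize $\E[(\sigma'-p)^2(X)\,1_I(X)]$ among polynomials of degree less than $n$. Let $\mu>0$ be the minimum, and put
\[
g=(\sigma'-p)\,1_I/\mu .
\]
Then $g$ is bounded, and $\E[g(X)P(X)]=0$ for every polynomial $P$ of degree less than $n$. In particular $\kappa(1)=\E[g(X)(\sigma'-p)(X)]=1$.

For $|\rho|\le1/2$, write $Y=\rho X+sX'$, where $s=\sqrt{1-\rho^2}\ge1/2$ and $X'$ is an independent standard Gaussian. Then $\kappa(\rho)=\E[g(X)\psi(\rho X)]$ for $\psi(t)=\E\,\sigma'(t+sX')$. The function $\psi$ is a convolution of $\sigma'$ with a Gaussian density. Differentiating the density gives $|\psi^{(n)}|\le Cs^{-n}\int|\gamma^{(n)}|=O(1)$, where $\gamma$ is the standard Gaussian density. By Taylor's theorem, for $X\in I$ the value $\psi(\rho X)$ is a polynomial in $X$ of degree less than $n$, plus $O(|\rho|^n)$. The polynomial contributes nothing to $\kappa(\rho)$.
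\end{proof}

Define
\[
\phi(\omega)=4\sum_{i=1}^my_i\,g(\inner{\omega,\x_i})\,\x_i .
\]
Since $g$ is bounded, $|f_\phi|=O(m)$ always. Since the labels are independent signs, the cross terms in $\|\phi\|^2$ have mean zero, and so $\E_S\|\phi\|^2=O(m)$.

\begin{lemma}\label{lem:margin}
If $K$ and $d$ are large enough, then for every $j$ we have $y_jf_\phi(\x_j)\ge2$ with probability at least $1-4m^{-3}$ over $S$ and the initialization.
\end{lemma}

\begin{proof}
Put $\rho_i=\inner{\x_i,\x_j}$ and $\kappa_i=\frac1q\sum_{k=1}^qg(\inner{\omega_k,\x_i})\,\sigma'(\inner{\omega_k,\x_j})$. These numbers do not depend on the labels, and
\[
\tfrac14\,y_jf_\phi(\x_j)=\kappa_j+y_j\sum_{i\ne j}y_i\rho_i\kappa_i .
\]
We apply \eqref{eq:hoeffding} with $\lambda=\sqrt{8\ln m}$ to each source of randomness in turn.
\begin{enumerate}
\item \emph{Points.} For $i\ne j$, by rotation invariance, $\rho_i$ is distributed as $\sum_{l=1}^d\pm z_l/\sqrt d$, with $\z$ uniform on the sphere and independent random signs. Conditioning on $\z$, we get $|\rho_i|\le\lambda/\sqrt d$.
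\item \emph{Neurons.} Given the points, each $\kappa_i$ is an average of $q$ bounded i.i.d.\ terms with mean $\kappa(\rho_i)$. We get $\kappa_i=\kappa(\rho_i)+O(\lambda/\sqrt q)$.
\item \emph{Labels.} Given the points and the neurons, we get $\big|\sum_{i\ne j}y_i\rho_i\kappa_i\big|\le\lambda\sqrt m\,\max_{i\ne j}|\rho_i\kappa_i|$.
\end{enumerate}
These are $2m$ bounds, each of which fails with probability at most $2m^{-4}$. Suppose that they all hold. By lemma~\ref{lem:g} and $d^n\ge m$, we have $\kappa(\rho_i)=O(\lambda^n/\sqrt m)$ for $i\ne j$. Hence
\[
\Big|\sum_{i\ne j}y_i\rho_i\kappa_i\Big|\le\lambda\sqrt m\cdot\frac{\lambda}{\sqrt d}\cdot O\left(\frac{\lambda}{\sqrt q}+\frac{\lambda^n}{\sqrt m}\right)=O\left(\frac1{\sqrt K}+\frac{\lambda^{n+2}}{\sqrt d}\right).
\]
As $\lambda^2\le8c\ln d$, this is at most $1/4$ for large $K$ and $d$. Likewise $\kappa_j=1+O(\lambda/\sqrt q)\ge3/4$. Thus $\frac14y_jf_\phi(\x_j)\ge\frac12$.
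\end{proof}

\begin{proof}[Proof of theorem \ref{thm:mem}]
Let $(\x,y)$ be a uniform example from $S$. For the hinge loss, $\ell'(h(\x),y)=-\alpha y$ with $\alpha\in[0,1]$. Here $\alpha=1$ if $yh(\x)<1$, and $\alpha=0$ if $yh(\x)>1$. Thus $\E\,\mathrm{err}(h)\le\E\alpha$, and
\[
\ell'(h(\x),y)\big(h(\x)-f_\phi(\x)\big)\ge\alpha\big(yf_\phi(\x)-1\big)\ge\alpha-[2-yf_\phi(\x)]_+ .
\]
By lemma~\ref{lem:margin} and $|f_\phi|=O(m)$, the last term has expectation $O(m^{-2})$. Apply lemma~\ref{lem:sgd} for each fixed $S$, with $\tau=1/(2C^2)$ and $\xi=m^{-2}$. The resulting $B$ and $\eta$ do not depend on $S$. Averaging over $S$ and using $\alpha^2\le\alpha$, we get
\[
\E\alpha\le O\left(\frac mT\right)+\frac12\,\E\alpha+O\left(\frac1{m^2}\right),
\qquad\text{and so}\qquad
\E\,\mathrm{err}(h)=O\left(\frac mT+\frac1{m^2}\right).
\]
Finally, $\mathrm{err}(h)$ is a multiple of $1/m$, so $\mathrm{err}(h)>\epsilon$ implies $\mathrm{err}(h)\ge\max(\epsilon,1/m)$. Markov's inequality completes the proof.
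\end{proof}

\end{document}
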